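# The Price of the Smallest Neighborhood: Tight Limits of Variance Reduction in Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On heterogeneous data, a Byzantine-robust method can only reach a neighborhood of stationarity. Li, Liu and Yi (2026) aim for a small neighborhood and a variance-reduced $O(\varepsilon^{-3})$ rate at the same time. We determine how far the two can be pushed together. With $B$ Byzantine workers among $n$ and heterogeneity $\zeta^2$, the smallest neighborhood is $\rho^2=B\zeta^2/(n-2B)$. Suppose that the server learns only from trimmed means, while the workers run arbitrary estimators. For fixed $n$ and $B$, we prove that reaching $\mathbb E\|\nabla f\|^2\le\rho^2+\varepsilon^2$ takes
$$\Theta\Big(\frac{\ell\Delta\sigma^2}{\varepsilon^4}\cdot\frac{\rho^2+\varepsilon^2}{\rho^2+\sigma\varepsilon}\Big)$$
rounds, where $\ell$ is the individual smoothness, $\Delta$ the initial gap and $\sigma^2$ the variance. As $\varepsilon$ decreases, the rate passes from $\varepsilon^{-3}$ through $\varepsilon^{-5}$ to $\varepsilon^{-4}$, so the benefit of variance reduction eventually disappears. The loss is caused by aggregation: a server that also reads the trimmed messages reaches the same target in $\widetilde O(\varepsilon^{-3})$ rounds, which is optimal up to logarithms.

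## 1 Introduction

Distributed training has to tolerate workers that send arbitrary messages. The usual defense replaces the average by a robust rule, such as the coordinate-wise trimmed mean (CWTM) (Yin et al., 2018). Workers suppress sampling noise by momentum or variance reduction before the rule is applied (Karimireddy et al., 2021; Farhadkhani et al., 2022). Heterogeneity cannot be suppressed in this way. It leaves an error of order $\kappa\zeta^2$, where $\kappa$ is the robustness coefficient of the rule (Karimireddy et al., 2022; Allouah et al., 2023).

Methods are therefore compared on both speed and neighborhood size. Li, Liu and Yi (2026) address both under communication compression. They state an $O(\varepsilon^{-4})$ rate for their double-momentum method Byz-DM21 and an $O(\varepsilon^{-3})$ rate for its variance-reduced version Byz-VR-DM21. Both have neighborhood $32\kappa\zeta^2$.

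The best conceivable improvement would replace 32 by 1 and keep the accelerated rate. Existing lower bounds do not exclude this, because they fix the neighborhood only up to a constant factor. We show that no choice of worker-side estimator achieves it, and that a different server does. Our contributions are as follows.

- **A lower bound with three regimes** (Theorem 3.1). It covers all randomized algorithms whose server sees only trimmed means. It holds although every sample function is smooth, and it allows any number of momentum buffers and arbitrary reuse of samples.
- **A matching algorithm** (Theorem 3.3). The bounds agree in $\ell,\Delta,\sigma,\zeta$ and $\varepsilon$, and differ by a factor $O(n)$. In particular, reaching $(1+\tau)\kappa\zeta^2$ costs a factor $\tau^{-5/2}$, up to the point where minibatch SGD becomes optimal.
- **A separation** (Theorem 4.1). An unrestricted server reaches the smallest neighborhood at the rate $\widetilde\Theta(\varepsilon^{-3})$. The messages that robust aggregation discards are thus worth a polynomial factor in running time.

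**Table 1.** Rounds needed for $\mathbb E\|\nabla f\|^2\le\text{neighborhood}+\varepsilon^2$ as $\varepsilon\to0$, with the other parameters fixed. The first two rows are as stated by Li, Liu and Yi (2026).

| Result | Server sees | Individual smoothness | Neighborhood | Rounds |
|---|---|---|---|---|
| Byz-DM21 | aggregates | no | $32\kappa\zeta^2$ | $O(\varepsilon^{-4})$ |
| Byz-VR-DM21 | aggregates | yes | $32\kappa\zeta^2$ | $O(\varepsilon^{-3})$ |
| Shi et al. (2025) | aggregates | no | $\Theta(\kappa\zeta^2)$ | $\widetilde\Theta(\varepsilon^{-4})$ |
| Theorems 3.1 and 3.3 | trimmed means | yes | $\kappa\zeta^2$ | $\Theta(\varepsilon^{-4})$ |
| Theorem 4.1 | all messages | yes | $\kappa\zeta^2$ | $\widetilde\Theta(\varepsilon^{-3})$ |

## 2 Preliminaries

There are $n$ workers, of which $B$ are Byzantine, with $1\le B<n/2$. The unknown honest set $\mathcal G$ has size $G=n-B$. The objective is
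$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad f_i(x)=\mathbb E f_i(x,\xi),\qquad x\in\mathbb R^d .$$
Samples are independent across workers and draws. Guarantees must hold in every dimension.

**Assumption 2.1 (Individual smoothness).** Every $\nabla f_i(\cdot,\xi)$ is $\ell_i$-Lipschitz, with $G^{-1}\sum_{i\in\mathcal G}\ell_i^2\le\ell^2$. Also, $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 2.2 (Heterogeneity).** $G^{-1}\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 2.3 (Bounded variance).** $\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$ and all $i\in\mathcal G$.

For vectors $g=(g_1,\dots,g_n)$ and $S\subseteq[n]$, let $\bar g_S$ be their mean over $S$. Write $V_S(g)=|S|^{-1}\sum_{i\in S}\|g_i-\bar g_S\|^2$.

**Definition 2.4 (Robustness; Allouah et al., 2023).** A rule $F$ is $(B,\kappa)$-robust if $\|F(g)-\bar g_S\|^2\le\kappa V_S(g)$ for all $g$ and all $S$ of size $G$.

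CWTM drops the $B$ largest and $B$ smallest entries in each coordinate and averages the rest. Throughout, we set
$$\kappa=\frac{B}{n-2B},\qquad \rho^2=\kappa\zeta^2 .$$
CWTM is robust with this coefficient (Lemma C.1), and no rule has a smaller one (Allouah et al., 2023). Our target is
$$\mathbb E\|\nabla f(\hat x)\|^2\le\rho^2+\varepsilon^2 \tag{1}$$
on all instances and against all attacks.

**Definition 2.5 (Contractive compressor).** A random map $\mathcal C$ is contractive with parameter $\alpha\in(0,1]$ if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

In each *round*, the server broadcasts a message. Each honest worker then evaluates at most two stochastic gradients and sends one compressed vector. It may use any points and any fresh or earlier samples, but it accesses samples only through these evaluations. Byzantine workers know the instance and everything that has happened, including the current honest messages. They may send arbitrary vectors.

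**Definition 2.6 (Aggregate-only algorithm).** In each round, every honest worker determines a vector $g_i$ from the broadcasts and its own computations. The Byzantine workers choose their vectors freely. The server's broadcasts and output depend on the workers only through the sequence of values $\mathrm{CWTM}(g_1,\dots,g_n)$.

Byz-DM21 and Byz-VR-DM21 with CWTM belong to this class, with $g_i$ the error-feedback state. They remain in it under any change of estimator, step sizes, batch sizes or output rule.

## 3 Learning from Robust Aggregates

For $\varepsilon\le\sigma$, define
$$\mathcal T=\frac{\ell\Delta\sigma^2}{\varepsilon^4}\cdot\frac{\rho^2+\varepsilon^2}{\rho^2+\sigma\varepsilon}.$$
When $\rho\le\sigma$,
$$\mathcal T\asymp\begin{cases}\ell\Delta\sigma/\varepsilon^{3}, & \rho\le\varepsilon,\\ \ell\Delta\sigma\rho^2/\varepsilon^{5}, & \rho^2/\sigma\le\varepsilon\le\rho,\\ \ell\Delta\sigma^2/\varepsilon^{4}, & \varepsilon\le\rho^2/\sigma .\end{cases}$$

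### 3.1 Lower Bound for General Non-Convex Problems

Our main result is proved in Appendix E.

**Theorem 3.1.** There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c\sigma$ and $\ell\Delta\ge C(\zeta^2+\rho^2+\sigma\varepsilon)$. Suppose that a randomized aggregate-only algorithm achieves (1) in $T$ rounds under Assumptions 2.1–2.3. Then, even without compression,
$$T\ \ge\ \frac{c}{n-2B}\cdot\frac{\ell\Delta\sigma^2}{\varepsilon^4}\cdot\frac{\rho^2+\varepsilon^2}{\zeta^2+\rho^2+\sigma\varepsilon}\ \ge\ \frac cn\,\kappa\mathcal T .$$

**Remark 3.2.** The theorems of Li, Liu and Yi are stated for every robust rule, so any strengthening must cover CWTM. For $\zeta>0$, Theorem 3.1 therefore rules out a guarantee of the form $\kappa\zeta^2+o(T^{-1/2})$ for their methods, however the workers' estimators are redesigned.

### 3.2 A Matching Algorithm

The algorithm below uses the STORM estimator (Cutkosky and Orabona, 2019), as Byz-VR-DM21 does, but has no second momentum. A batch of size $b$ is spread over $b$ rounds.

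**Algorithm 1.** The inputs are $x^{(0)}$, a momentum $\eta\in(0,1]$, and integers $N,b,k$. For $t=0,\dots,N-1$:

1. If $t=0$, each honest worker sets $v_i^{(0)}$ to the mean of $\lceil b/\eta\rceil$ stochastic gradients at $x^{(0)}$. Otherwise it draws $b$ fresh samples and sets
$$v_i^{(t)}=(1-\eta)v_i^{(t-1)}+\frac1b\sum_{\xi}\big[\nabla f_i(x^{(t)},\xi)-(1-\eta)\nabla f_i(x^{(t-1)},\xi)\big].$$
2. Starting from $g_i=0$, it repeats the following $k$ times: send $\mathcal C(v_i^{(t)}-g_i)$, which both sides add to $g_i$.
3. The server sets $g^{(t)}=\mathrm{CWTM}(g_1,\dots,g_n)$ and $x^{(t+1)}=x^{(t)}-g^{(t)}/(2\ell)$.

The output is a uniformly random element of $x^{(0)},\dots,x^{(N-1)}$.

**Theorem 3.3.** Let Assumptions 2.1–2.3 hold, with $\varepsilon\le\sigma$ and $\sigma\varepsilon\le\ell\Delta$. With the parameters of Appendix F, Algorithm 1 achieves (1) in
$$T=O\Big(\kappa\mathcal T+\frac{\ell\Delta}{\alpha\varepsilon^2}\log\big(n+\zeta/\varepsilon\big)\Big)$$
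rounds. For $\alpha=1$, the logarithm can be dropped.

**Corollary 3.4.** Fix $n$ and $B$, and let $\alpha=1$. Under the conditions of Theorem 3.1, the optimal complexity of aggregate-only algorithms is $\Theta(\mathcal T)$. In particular, for $\rho^2/\sigma^2\le\tau\le1$, reaching $(1+\tau)\kappa\zeta^2$ takes $\Theta(\ell\Delta\sigma\rho^{-3}\tau^{-5/2})$ rounds.

**Remark 3.5.** We do not rely on the upper bound of Li, Liu and Yi. In the proof of their Theorem 4.1, the coefficient $A$ contains a term of order $\gamma^2\widetilde L^2/\eta^2$, which the stated condition $\gamma=O(\sqrt\eta)$ does not control. That term comes from the second momentum and does not arise for Algorithm 1.

## 4 Incorporating the Trimmed Messages

The attack behind Theorem 3.1 hides $B$ honest workers from the server. An unrestricted server sees their messages, although it may never learn whether they are honest. This is enough to restore acceleration.

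**Theorem 4.1.** Fix $n,B,\alpha$ and positive $\ell,\Delta,\sigma,\zeta$ with $\ell\Delta\ge\rho^2$. Let Assumptions 2.1–2.3 hold, and let $\varepsilon\to0$.

(a) Some algorithm achieves (1) in $O(\varepsilon^{-3}\log(1/\varepsilon))$ rounds.

(b) Every algorithm needs $\Omega(\varepsilon^{-3})$ rounds to achieve (1). No algorithm can guarantee $\mathbb E\|\nabla f(\hat x)\|^2<\rho^2$.

The proof is in Appendix G. The server keeps a list of candidates for the honest set. While three or more candidates remain, it can get strictly below $\rho^2$. With two candidates, it finds two points, each slightly favoring one candidate. It then randomizes between them so that the first-order errors cancel.

**Remark 4.2.** This algorithm uses the value of $\zeta$ and enumerates subsets of workers. Its constants are not explicit in $n$. Its purpose is to establish the separation.

## 5 Conclusion

For methods that learn from trimmed means, the smallest neighborhood and the variance-reduced rate are incompatible. We determined the trade-off between them and showed that reading all messages removes it asymptotically. Two questions remain open: closing the factor $n$ between Theorems 3.1 and 3.3, and finding a version of Theorem 4.1 that is polynomial in $n$.

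## A Related Work

**Byzantine-robust learning.** The closest lower bound is that of Shi et al. (2025). They also let the server see only robust aggregates, and they prove an $\Omega(\varepsilon^{-4})$ bound for linear-span methods. They do not assume individual smoothness, so that exponent is already forced without attackers. In our setting the attack-free exponent is 3. Ruan et al. (2026) determine the error floors of robust SGD, with and without momentum, up to constants. The cumulative inner-product test in Appendix G follows an idea of Alistarh et al. (2018).

**Inexact gradients.** Gaucher et al. (2026) treat robust aggregation as an inexact oracle. Shyam and Bullins (2026) prove lower bounds for biased stochastic oracles. The case $\eta=1$ of Theorem 3.3 adapts the analysis of biased SGD by Ajalloeian and Stich (2020). Repeated compression is taken from Huang et al. (2022).

**Lower-bound techniques.** Chains of hidden directions and radial truncation come from Carmon et al. (2020). Placing noise only at the current link comes from Arjevani et al. (2023). Peng et al. (2026) hide directions in weakly biased sign vectors to obtain finite-sum bounds under individual smoothness, and we use the same kind of noise. The new ingredients are a chain with two length scales and a hidden function whose gradient has the largest permitted norm wherever the chain is not steep.

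## B Intuition Behind the Three Regimes

This section is informal. Let $\varepsilon\le\rho$. An estimation error of size $e$, parallel to a bias of size $\rho$, raises the squared gradient norm by about $2\rho e$. For fresh noise, this cross term has mean zero. For noise retained by a recursive estimator it need not, because the iterate has adapted to that noise.

Such an estimator thus needs precision $\varepsilon^2/\rho$, which costs $\sigma^2\rho^2/\varepsilon^4$ samples. The estimate becomes stale after a distance $\sigma/\ell$, and a descent path of slope $\varepsilon$ can have length $\Delta/\varepsilon$. Multiplying the cost by the number of refreshes gives $\ell\Delta\sigma\rho^2/\varepsilon^5$.

Our instance forces every algorithm to pay this cost. It alternates short gates of noisy slope $\varepsilon^2/\rho$ with long corridors of slope $\varepsilon$. Each stage uses $(\sigma\varepsilon+\rho^2)/\ell$ of the initial gap, which explains the denominator of $\mathcal T$.

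## C Further Details on Robust Aggregation

Let $m=n-2B$. The first lemma is an elementary tool. It combines the order-statistic bounds used by Farhadkhani et al. (2022) with Cauchy–Schwarz.

**Lemma C.1.** Let $|S|=G$.

(a) For any $S_0\subset S$ of size $m$, the inputs outside $S$ can be chosen so that $\mathrm{CWTM}(g)=\bar g_{S_0}$.

(b) For all inputs, $\|\mathrm{CWTM}(g)-\bar g_S\|^2\le\kappa V_S(g)$. If equality holds, then in each coordinate $m$ of the entries indexed by $S$ equal the output, and the other $B$ equal each other.

*Proof.* It suffices to treat one coordinate. Let $g_-$ and $g_+$ be the means of the $m$ smallest and the $m$ largest entries in $S$. The trimmed mean is continuous and nondecreasing in each input. It equals $g_-$ when the outside inputs lie below all entries of $S$, and $g_+$ when they lie above. Its range is therefore exactly $[g_-,g_+]$. This interval contains $\bar g_{S_0}$, which proves (a).

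For every $S_0\subset S$ of size $m$, Cauchy–Schwarz gives
$$(\bar g_{S_0}-\bar g_S)^2=\Big(\frac1G\sum_{i\in S}\big(\tfrac Gm\mathbf 1_{i\in S_0}-1\big)(g_i-\bar g_S)\Big)^2\le\frac Bm V_S(g).$$
Applying this to $g_\pm$ proves the inequality in (b). Equality forces the output to be an endpoint $\bar g_{S_0}$, and forces $g$ to be constant on $S_0$ and on $S\setminus S_0$. ∎

In particular, any two sets $S,S'$ of size $G$ satisfy
$$\|\bar g_S-\bar g_{S'}\|\le\sqrt{\kappa V_S(g)}+\sqrt{\kappa V_{S'}(g)}. \tag{2}$$

**Lemma C.2.** There is $\kappa'<\kappa$, depending only on $n$ and $B$, with the following property. Let $\mathcal S$ be a family of at least three sets of size $G$, each with $V_S(g)\le1$. Then the means $\bar g_S$, $S\in\mathcal S$, lie in a ball of radius $\sqrt{\kappa'}$.

*Proof.* There are finitely many families, so fix $\mathcal S$. The radius of the smallest enclosing ball is continuous in $g$ and invariant under isometries. We may thus work in $\mathbb R^n$, place one used input at the origin, and set the unused inputs to zero. Any two sets of size $G$ intersect, so the admissible inputs then form a compact set. It suffices to show that the radius is always below $\sqrt\kappa$.

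Suppose it is not, and translate so that $\mathrm{CWTM}(g)=0$. By Lemma C.1, the smallest ball has center $0$ and radius $\sqrt\kappa$. Call $S\in\mathcal S$ *tight* if $\|\bar g_S\|^2=\kappa$. The center lies in the convex hull of the tight means. Every tight set has $V_S=1$ and attains equality in Lemma C.1(b).

Consider a coordinate in which some tight mean is nonzero. In it, one tight set $S$ has positive mean and another tight set $S'$ has negative mean. By the equality condition, this coordinate has exactly $m$ zero entries, $B$ equal positive entries and $B$ equal negative entries. Hence $S$ and $S'$ are the only tight sets, and $\bar g_S=-\bar g_{S'}$. In a coordinate where both means vanish, all entries vanish.

Consequently, for some vector $a\ne0$, we have $g_i=0$ on $S\cap S'$, $g_i=a$ on $S\setminus S'$, and $g_i=-a$ on $S'\setminus S$. A set of size $G$ with $p$ and $p'$ members in the last two groups has variance
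$$\|a\|^2\big[(p+p')/G-(p-p')^2/G^2\big],\qquad p+p'\ge B\ge|p-p'|.$$
This exceeds $V_S=1$ unless the set is $S$ or $S'$, contradicting $|\mathcal S|\ge3$. ∎

## D Useful Facts

The map $\sqrt{V_S}$ is a seminorm, and $V_S(g)+\|\bar g_S\|^2=|S|^{-1}\sum_{i\in S}\|g_i\|^2$. Step 2 of Algorithm 1 transmits a vector $v$ with mean squared error at most $(1-\alpha)^k\|v\|^2$.

**Descent lemma** (Li et al., 2021). If $f$ is $\ell$-smooth, then
$$f(x-\gamma g)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2-\tfrac\gamma2(1-\gamma\ell)\|g\|^2+\tfrac\gamma2\|g-\nabla f(x)\|^2. \tag{3}$$

**Median of means** (Minsker, 2015). There is an absolute constant $C$ with the following property. From $N\ge C\log(2/\delta)$ i.i.d. vectors of variance at most $\sigma^2$, one can estimate the mean within $C\sigma\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$.

**Martingale inequality** (Pinelis, 1994). Let a Euclidean martingale start at zero and have increments of norm at most $c_j$. Its norm ever exceeds $r$ with probability at most $2\exp(-r^2/(2\sum_jc_j^2))$.

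## E Missing Proofs of the Lower Bound

### E.1 The Hard Instance

Fix smooth functions on $[0,\infty)$ with the following properties:

- $0\le w'\le1$, with $w=0$ on $[0,1]$ and $w'=1$ on $[2,\infty)$.
- $0\le v'\le2$, with $v$ constant near $0$, $v'=2$ on $[1,19.25]$, and $v=0$ on $[19.5,\infty)$.
- $0\le\varphi'\le1$, with $\varphi$ constant near $0$, $\varphi'=1$ on $[1/4,3]$, and $\varphi=0$ on $[4,\infty)$.
- $0\le\psi\le1$, with $\psi=1$ on $[0,3]$ and $\psi=0$ on $[4,\infty)$.

Let $\Theta=\{\pm D^{-1/2}\}^D$ and $\theta_1,\dots,\theta_K\in\Theta$. For $u,z\in\mathbb R^D$, put
$$r_j(u)=\|u-20\theta_j\|,\qquad H_j(u)=w(\|u\|)+v(r_j(u)),\qquad a_j(u)=\psi(r_j(u)),$$
$$p(u)=\psi(\|u\|)\,u,\qquad I_j(u,z)=a_j(u)\langle\theta_j,p(z)\rangle+a_j(z)\langle\theta_j,p(u)\rangle .$$
For $\xi\in\Theta^K$, define
$$\mathcal N_\xi(u_1,z_1,\dots,u_K,z_K)=\sum_{j=1}^K\omega_j\langle\xi_j,p(u_j)\rangle,\qquad \omega_j=(1-a_j(z_j))\prod_{k<j}a_k(z_k).$$
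The optimization variable is $x=(x_1,y_1,\dots,x_K,y_K)\in\mathbb R^{2KD}$, with $x^{(0)}=0$. The hidden function is
$$q(x)=\sum_{j=1}^K\Big(1-\frac{d_j^2}{64}\Big)_+^2\,\varphi(\|x_j-\theta_j\|),\qquad d_j^2=\sum_{k<j}(r_k(x_k)-1)_+^2 .$$

### E.2 Supporting Lemmas

**Lemma E.1 (Regularity).** There is an absolute constant $C_0\ge1$ such that:

(a) $H_j\ge-C_0$ and $|I_j|,|\mathcal N_\xi|\le C_0$. The gradients and Hessians of $H_j$, $I_j$ and $\mathcal N_\xi$ have norm at most $C_0$.

(b) $|q|\le4$, $\|\nabla q\|\le1$, and $\nabla q$ is $C_0$-Lipschitz. Near any point, at most one summand of $q$ is nonzero.

*Proof.* (a) All radial profiles are constant near their centers and have bounded first and second derivatives. This gives dimension-free bounds for $H_j$, $a_j$, $p$ and $I_j$. Since $1-a_j\ge0$ has a bounded Hessian, we also have $\|\nabla a_j\|\le C\sqrt{1-a_j}$.

For $\mathcal N_\xi$, differentiate along a unit direction whose $z_k$-block has norm $t_k$. Abbreviate $a_k=a_k(z_k)$. Then
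$$|\dot a_k|\le Ct_k\sqrt{1-a_k},\qquad |\ddot a_k|\le Ct_k^2 .$$
The vector $\omega$ is affine in each $a_k$. Put $P_k=\prod_{i<k}a_i$ and, for $k<l$, $P_{kl}=\prod_{i<l,\,i\ne k}a_i$. Direct differentiation gives
$$\|\partial_{a_k}\omega\|_1\le2P_k,\qquad \|\partial_{a_k}\partial_{a_l}\omega\|_1\le2P_{kl}.$$
Consider independent trials with success probabilities $a_k$. The sums $\sum_k(1-a_k)P_k$ and $\sum_{k<l}(1-a_k)(1-a_l)P_{kl}$ are the probabilities of at least one and at least two failures. Both are at most 1. Hence $\|\omega\|_1\le1$, and Cauchy–Schwarz gives
$$\|\dot\omega\|_1\le2C,\qquad \|\ddot\omega\|_1\le2C+4C^2 .$$
The factors $\langle\xi_j,p(u_j)\rangle$ and their first two derivatives are uniformly bounded. The product rule finishes (a).

(b) The $j$-th summand is supported in $\{\|x_j-\theta_j\|\le4,\ d_j\le8\}$. On this set $r_j(x_j)\ge15$, whereas $r_j(x_j)\le9$ on the corresponding set of any later summand. These sets are therefore separated, and it suffices to treat one summand.

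The function $d_j$ is the distance to a convex set. So $\nabla d_j^2$ is 2-Lipschitz and has norm $2d_j$, which gives the Lipschitz bound. Also $|\varphi|\le4$.

Let $t=(1-d_j^2/64)_+$. Then $\|\nabla(t^2)\|^2=t^2(1-t)/4$. The two factors of the summand depend on different blocks, so its squared gradient norm is at most
$$t^4+4t^2(1-t)=(t(2-t))^2\le1.\qquad∎$$

At stage $j$, call $u\in\mathbb R^D$ *open* if $r_j(u)\le1$. Call it *closed* if $\|u\|\le2$ and $r_j(u)\ge19.25$. Write $e_j(u)=(u-\theta_j)/\|u-\theta_j\|$.

**Lemma E.2 (Geometry of one block).**

(a) If $u$ is neither open nor closed, then $\|\nabla H_j(u)\|\ge1/3$.

(b) If $u$ is closed, then $\|u-\theta_j\|\in[1/4,3]$, $\langle\nabla H_j(u),e_j(u)\rangle\ge0$, and $\langle-\theta_j,e_j(u)\rangle\ge1/20$.

(c) If $\langle u,\theta_j\rangle\le\|u\|/5$, then $v\circ r_j$ and $a_j$ vanish near $u$.

*Proof.* Drop the index $j$. If $1\le r\le19.25$, then $\|\nabla H\|\ge2-1=1$.

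If $r\ge19.25$, then $\langle u-20\theta,u-\theta\rangle\ge r^2-19r>0$. Moreover, $\langle u,u-\theta\rangle\ge\|u\|(\|u\|-1)$. Therefore
$$\langle\nabla H(u),e(u)\rangle\ge w'(\|u\|)\frac{\|u\|-1}{\|u\|+1}\ge0 .$$
The middle expression is at least $1/3$ when $\|u\|\ge2$. This proves (a) and the second claim of (b).

For closed $u$, we have $1/4\le r-19\le\|u-\theta\|\le3$. Also $\langle u,\theta\rangle=(\|u\|^2+400-r^2)/40\le0.84$, so $\langle-\theta,e(u)\rangle\ge0.16/3\ge1/20$.

In case (c), $r^2\ge\|u\|^2-8\|u\|+400\ge384>19.5^2$. ∎

Set $c_1=1/(24C_0)$ and $c_2=c_1/(20(40C_0+2))$. Until we rescale in Section E.3, assume that
$$\rho,\varepsilon\le c_3,\qquad \varepsilon\le c_3\sigma,\qquad \sigma\varepsilon\le1,\qquad (G/B)\rho^2\le1, \tag{4}$$
where $c_3$ is a small absolute constant. Define
$$R=\frac{c_2}{\varepsilon},\qquad \beta=\frac{40\varepsilon^2}{\rho+\varepsilon},\qquad \mu=\frac{C_0\beta}{\sigma},\qquad z_j=\frac{y_j}{R}.$$
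Since $\beta\le40\varepsilon$, we can choose $c_3$ so that
$$R\ge1,\quad \beta\le c_1,\quad \mu\le\tfrac1{10},\quad C_0\beta+\rho\le\tfrac1{24},\quad \rho^2+3\varepsilon^2\le\tfrac1{16}.$$
A sample $\xi\in\Theta^K$ has independent coordinates and mean $\mu\theta$. Let
$$h(x,\xi)=\sum_{j=1}^K\big[H_j(x_j)+H_j(z_j)-c_1I_j(x_j,z_j)\big]-\frac{\sigma R}{C_0}\,\mathcal N_\xi(x/R).$$
Its mean $h(x)$ has the same form, with last term $-\beta R\,\mathcal N_\theta(x/R)$. The gradient of that term has norm at most $C_0\beta$. The objective will be
$$f=h+\rho q .$$
Say that $x$ is *aligned at $j$* if $\langle x_j,\theta_j\rangle>\|x_j\|/5$ or $\langle y_j,\theta_j\rangle>\|y_j\|/5$.

**Lemma E.3 (Large gradient).** If $x$ is not aligned at $K$, then $\|\nabla f(x)\|^2\ge\rho^2+3\varepsilon^2$.

*Proof.* If some $x_j$ is neither open nor closed, then
$$\|\nabla_{x_j}f\|\ge\tfrac13-C_0c_1-C_0\beta-\rho\ge\tfrac14,$$
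which suffices. Assume from now on that every $x_j$ is open or closed. By Lemma E.2(c), $x_K$ is not open. Let $J$ be the first index with $x_J$ closed, and put $e=e_J(x_J)$.

Since $d_J=0$, we have $\nabla_{x_J}q=e$. Near $x_J$, the function $a_J$ vanishes, and $p$ is the identity near both $x_J$ and $x_J/R$. Thus
$$\nabla_{x_J}f=\nabla H_J(x_J)-\big(c_1a_J(z_J)+\beta\omega_J\big)\theta_J+\rho e .$$
Taking the inner product with $e$ and using Lemma E.2(b),
$$\|\nabla_{x_J}f\|\ge\rho+\big(c_1a_J(z_J)+\beta\omega_J\big)/20 . \tag{5}$$

*Case 1: $z_j$ is open for every $j<J$.* Then $\omega_J=1-a_J(z_J)$, so (5) is at least $\rho+\beta/20$. With $t=\varepsilon/(\rho+\varepsilon)$,
$$(\rho+\beta/20)^2=\rho^2+4(1-t+t^2)\varepsilon^2\ge\rho^2+3\varepsilon^2 .$$

*Case 2: $z_j$ is not open for some $j<J$.* Consider $\nabla_z(H_j-c_1I_j)$ at $(x_j,z_j)$. If $z_j$ is closed, this gradient equals $\nabla H_j(z_j)-c_1\theta_j$, because $a_j(x_j)=1$. Its norm is then at least $c_1/20$ by Lemma E.2(b). If $z_j$ is not closed, its norm is at least $1/3-1/24\ge c_1/20$. The function $q$ does not depend on $y_j$, so
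$$\|\nabla_{y_j}f\|\ge\frac{c_1}{20R}-C_0\beta\ge2\varepsilon .$$
Together with (5), which concerns a different block, this gives $\|\nabla f\|^2\ge\rho^2+4\varepsilon^2$. ∎

**Lemma E.4 (Hiding).** Let $\theta$ be uniform on $\Theta^K$, and let $M=\lfloor1/(100\mu^2)\rfloor$. Suppose that a randomized algorithm makes at most $KM$ evaluations of $\nabla h(x,\xi)$, at adaptively chosen points and on fresh or reused samples. Then its output is aligned at $K$ with probability at most $K\sqrt{2(KM+1)}\,e^{-D/200}$.

*Proof.* Pad the run to exactly $KM$ evaluations, and regard the output as point number $KM+1$. Split the evaluations into $K$ periods of length $M$.

Let $h^{[j]}$ be obtained from $h(\cdot,\xi)$ by replacing $v\circ r_k$ and $a_k$ with zero for all $k\ge j$. It depends only on $\theta_1,\dots,\theta_{j-1}$ and $\xi_1,\dots,\xi_j$. By Lemma E.2(c), it agrees with $h(\cdot,\xi)$ near every point that is aligned at none of $j,\dots,K$.

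Consider the modified run in which period $j$ is answered by $h^{[j]}$. Let $E_j$ be the event that one of its first $jM+1$ points is aligned at $j$. If no $E_j$ occurs, then by induction the modified and true runs coincide, and the output is not aligned at $K$.

To bound $\Pr(E_j)$, condition on the algorithm's randomness, on $\theta_1,\dots,\theta_{j-1}$, and on the first $j-1$ components of all samples. The first $jM+1$ points are then determined by the $j$-th components of the distinct samples used in period $j$. List these components in order of first use in that period, and pad the list to length $M$. Given $\theta_j$, they are i.i.d. sign vectors with mean $\mu\theta_j$.

Compare this with the reference law under which the $M$ vectors are uniform on $\Theta$ and independent of $\theta_j$. The likelihood ratio has second moment $(1+\mu^2)^{DM}\le e^{D/100}$. Under the reference law, the points are independent of $\theta_j$. Hoeffding's inequality and a union bound then give $E_j$ probability at most $2(KM+1)e^{-D/50}$. By Cauchy–Schwarz,
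$$\Pr(E_j)\le\sqrt{2(KM+1)}\,e^{-D/200}.$$
Summing over $j$ completes the proof. ∎

### E.3 Proof of Theorem 3.1

First assume (4). Give a fixed set $S_0$ of $m=n-2B$ honest workers the sample functions $h(\cdot,\xi)$. Give the other $B$ honest workers $h(\cdot,\xi)+(G/B)\rho q$. The objective is then $f=h+\rho q$. Lemma E.1 verifies the assumptions:

- The heterogeneity is $\frac{G-B}{B}\rho^2\|\nabla q\|^2\le\rho^2/\kappa=\zeta^2$.
- The random term of $h(\cdot,\xi)$ has gradient norm at most $\sigma$, so the variance is at most $\sigma^2$.
- That term has Hessian norm at most $\sigma/R\le1/c_2$. The deterministic terms are separable over stages, so $h(\cdot,\xi)$ is $O(1)$-smooth. The mean squared smoothness of the honest workers is $O(1+(G/B)\rho^2)=O(1)$.
- The initial gap is $O(K)$, because $H_j(0)=0$ and $\beta R\le40c_2$.

Let the absolute constant $C_1$ bound both the root mean square smoothness and the gap divided by $K$.

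In every round, the Byzantine workers use Lemma C.1(a) to make the aggregate equal $\bar g_{S_0}$. The server and the workers in $S_0$ then form a single algorithm with at most $2mT$ evaluations of $\nabla h(\cdot,\xi)$, and with no other information about $\theta$.

Suppose that $2mT\le KM$. Taking $D$ large in Lemma E.4 and applying Lemma E.3 gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\rho^2+2\varepsilon^2$ on average over $\theta$. The same inequality then holds for some fixed $\theta$. So (1) requires $T>KM/(2m)$.

For general parameters, note that $(G/B)\rho^2=\zeta^2+\rho^2$, and put
$$A=c_3^{-1}\sqrt{\zeta^2+\rho^2+\sigma\varepsilon}.$$
The parameters $(\rho,\varepsilon,\sigma)/A$ satisfy (4). Build the instance for them, and replace each function $\phi$ by $A\lambda\,\phi(\cdot/\lambda)$ with $\lambda=C_1A/\ell$. Gradients are multiplied by $A$, the smoothness is at most $\ell$, and the gap is at most $C_1^2A^2K/\ell$.

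We may therefore take $K=\lfloor\ell\Delta/(C_1^2A^2)\rfloor$, which is at least 1 by hypothesis. The number $M\ge1$ does not depend on the scale. Hence
$$KM\ge c\,\frac{\ell\Delta}{\zeta^2+\rho^2+\sigma\varepsilon}\cdot\frac{\sigma^2(\rho+\varepsilon)^2}{\varepsilon^4},$$
which proves the first inequality. The second follows from $\zeta^2+\rho^2+\sigma\varepsilon\le(G/B)(\rho^2+\sigma\varepsilon)$. ∎

## F Missing Proof of Theorem 3.3

Set
$$N=\Big\lceil\frac{16\ell\Delta}{\varepsilon^2}\Big\rceil,\qquad \Lambda=1+\frac{4\rho^2}{\varepsilon^2},\qquad \delta=\min\Big\{\kappa,\ \frac{\varepsilon^2}{4(\rho^2+\zeta^2+\varepsilon^2)}\Big\}.$$
Let $k\ge1$ be the smallest integer with $6\Lambda(1+\kappa)(1-\alpha)^k\le\delta$.

For a random sequence $Y$, write $\|Y\|_*^2=N^{-1}\sum_{t<N}\mathbb E\|Y^{(t)}\|^2$. For sequences indexed by workers, also average over $i\in\mathcal G$. Bars denote honest means. Put
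$$Z_i^{(t)}=v_i^{(t)}-\nabla f_i(x^{(t)}),\qquad e^{(t)}=g^{(t)}-\bar v^{(t)},$$
$$U=\|\nabla f(x^{(t)})\|_*,\quad W=\|g^{(t)}\|_*,\quad s=\|Z_i\|_*,\quad \nu=\sqrt{1+\kappa}\,\|g_i-v_i\|_* .$$
All of these norms are finite by induction on $t$.

Each $Z_i^{(t)}$ is a deterministically weighted sum of martingale differences, and these are conditionally independent across workers. Hence $\|\bar Z\|_*^2=s^2/G\le\kappa s^2$. Lemma C.1(b), Appendix D and the choice of $k$ give
$$\|e\|_*\le\big\|\sqrt{\kappa V_{\mathcal G}(v)}\big\|_*+\nu,\qquad 2\Lambda\nu^2\le\delta(U^2+\zeta^2+s^2). \tag{6}$$
We will show that
$$U^2\le\rho^2+\tfrac34\varepsilon^2+\delta(U^2+\zeta^2). \tag{7}$$
By the choice of $\delta$, this implies $U^2\le\rho^2+\varepsilon^2$, which is (1).

**Case $\sigma\varepsilon\ge\rho^2$.** Take $\eta=\varepsilon/\sigma$ and $b=\lceil72\kappa\Lambda\sigma/\varepsilon\rceil$. Let $s_t^2=G^{-1}\sum_{i\in\mathcal G}\mathbb E\|Z_i^{(t)}\|^2$. Each sample contributes $\eta$ times a centered gradient plus $1-\eta$ times a centered gradient difference. Therefore
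$$s_t^2\le(1-\eta)s_{t-1}^2+\frac{2\eta^2\sigma^2}{b}+\frac{\mathbb E\|g^{(t-1)}\|^2}{2b},\qquad s_0^2\le\frac{\eta\sigma^2}{b}.$$
Unrolling gives $s^2\le2\eta\sigma^2/b+W^2/(2\eta b)$, and so
$$9\kappa\Lambda s^2\le\varepsilon^2/4+W^2/2. \tag{8}$$
Now sum (3) with $\gamma=1/(2\ell)$. Use (6), the bound $\sqrt{V_{\mathcal G}(v)}\le\zeta+\sqrt{V_{\mathcal G}(Z)}$, and the inequality $(\rho+a)^2\le\rho^2+\varepsilon^2/4+\Lambda a^2$. This yields
$$U^2+\frac{W^2}2\le\frac{\varepsilon^2}4+(\rho+2\sqrt\kappa\,s+\nu)^2\le\rho^2+\frac{\varepsilon^2}2+8\kappa\Lambda s^2+2\Lambda\nu^2 .$$
Since $\delta\le\kappa\Lambda$, (6) and (8) give (7).

**Case $\sigma\varepsilon<\rho^2$.** Take $\eta=1$ and $b=\lceil16\kappa\sigma^2/\varepsilon^2\rceil$, so that $4\kappa s^2\le\varepsilon^2/4$. Now $Z_i^{(t)}$ has conditional mean zero given $x^{(t)}$. Thus $\|\sqrt{V_{\mathcal G}(v)}\|_*^2\le\zeta^2+s^2$ and $\mathbb E\langle\nabla f(x^{(t)}),\bar Z^{(t)}\rangle=0$.

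Smoothness gives $f(x-\gamma g)\le f(x)-\gamma\langle\nabla f,g\rangle+\frac\gamma4\|g\|^2$. Substitute $g=\nabla f+e+\bar Z$, and use $\|g\|^2\le2\|\nabla f+e\|^2+2\|\bar Z\|^2$. Summing over $t$,
$$U^2\le\frac{\varepsilon^2}4+\big(\sqrt{\rho^2+\kappa s^2}+\nu\big)^2+\kappa s^2\le\rho^2+\frac{\varepsilon^2}2+3\kappa s^2+2\Lambda\nu^2 .$$
Together with (6), this again gives (7).

**Number of rounds.** The algorithm uses at most $\lceil b/\eta\rceil+N(b+k)$ rounds, and $1/\eta\le\sigma/\varepsilon\le N$. In both cases $Nb=O(\kappa\mathcal T+N)$. Finally, $k=O(\alpha^{-1}\log(n+\zeta/\varepsilon))$, and $k=1$ if $\alpha=1$. ∎

## G Missing Proofs for Unrestricted Servers

In this section, constants may depend on all the fixed parameters, and $\varepsilon$ is sufficiently small. For part (a), it suffices to reach $\rho^2+O(\varepsilon^2)$ and then rescale $\varepsilon$.

### G.1 Supporting Lemmas

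**Lemma G.1 (Accurate reports).** Suppose that the server adaptively visits $O(\varepsilon^{-2})$ points within distance $\varepsilon^{-2}$ of $x^{(0)}$. Suppose also that all but $O(1)$ of its moves have length at most $\varepsilon/\ell$. Using $O(\varepsilon^{-3}\log(1/\varepsilon))$ rounds in total, it can collect reports $g=(g_1,\dots,g_n)$ at each point such that, with probability at least $1-\varepsilon^6$, every honest report satisfies $\|g_i-\nabla f_i(x)\|\le\varepsilon$.

*Proof.* We use the SPIDER scheme (Fang et al., 2018). A worker recomputes its estimate at the start, after each long move, and after every $\lceil1/\varepsilon\rceil$ moves. It does so by median of means from $C\varepsilon^{-2}\log(1/\varepsilon)$ samples. After any other move, it adds the mean of $b=\lceil C\varepsilon^{-1}\log(1/\varepsilon)\rceil$ fresh gradient differences.

Between recomputations, the added error is a martingale. It has at most $b\lceil1/\varepsilon\rceil$ increments, each of norm at most $2\sqrt n\,\varepsilon/b$. For large $C$, Appendix D bounds each of the two errors by $\varepsilon/3$, except with probability $\varepsilon^{9}$.

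Accurate estimates have norm $O(\varepsilon^{-2})$. By Markov's inequality, $O(\alpha^{-1}\log(1/\varepsilon))$ compression rounds transmit one within $\varepsilon/3$, except with probability $\varepsilon^9$. A union bound finishes the proof. ∎

**Lemma G.2 (Balancing).** Let $A$ be a deterministic affine function on $[0,1]$ with $A(0)\le-\varepsilon$. Let $E$ be a random affine function with $|\mathbb EE(t)|=O(\varepsilon^2)$ and $\mathbb EE(t)^2=O(\varepsilon^3)$, uniformly in $t$. Suppose that a random $\hat t\in[0,1]$ always satisfies $A(\hat t)-E(\hat t)\le C\varepsilon^2$. Then $\mathbb EA(\hat t)\le O(\varepsilon^2)$.

*Proof.* The claim is trivial if $A(1)\le0$. Otherwise $A$ has slope $A'\ge\varepsilon$ and a root $t_0\in(0,1)$. Let $E'$ be the slope of $E$, and put $Y=C\varepsilon^2+E(t_0)$. The hypothesis reads
$$(A'-E')(\hat t-t_0)\le Y .$$
If $|E'|\le A'/2$, then $A(\hat t)\le Y/(1-E'/A')\le Y+2|Y||E'|/\varepsilon$. If $|E'|>A'/2$, then $A(\hat t)\le A'\le4E'^2/\varepsilon$, and $Y+2|Y||E'|/\varepsilon\ge0$. In both cases,
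$$A(\hat t)\le Y+\big(2|Y||E'|+4E'^2\big)/\varepsilon .$$
Since $\mathbb EY=O(\varepsilon^2)$ and $\mathbb EY^2+\mathbb EE'^2=O(\varepsilon^3)$, taking expectations proves the claim. ∎

### G.2 Proof of Theorem 4.1(a)

The server collects reports by Lemma G.1. It maintains a family $\mathcal S$, initially all sets of size $G$. After each report, it deletes every $S$ with $V_S(g)>(\zeta+\varepsilon)^2$. It stops and returns $x^{(0)}$ if $\mathcal S$ becomes empty, or if an iterate would leave the ball of Lemma G.1.

In that ball $\|\nabla f\|^2=O(\varepsilon^{-4})$, so the failure event of Lemma G.1 contributes $O(\varepsilon^2)$ to the error. We work on its complement. There $\mathcal G$ passes every variance test, and the procedure below never triggers either safeguard.

**Phase 1: at least three candidates.** Take $N_0$ steps $x\leftarrow x-z/\ell$, where $z$ is the center of the smallest ball containing $\{\bar g_S:S\in\mathcal S\}$. Leave the phase as soon as $|\mathcal S|\le2$. If that never happens, Lemma C.2 and (3) bound the average squared gradient norm by
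$$2\ell\Delta/N_0+\big(\sqrt{\kappa'}(\zeta+\varepsilon)+\varepsilon\big)^2 .$$
This is at most $\rho^2$ for a large constant $N_0$. The server then returns a uniformly random iterate.

**A descent routine.** Fix probability weights $\pi$ on $\mathcal S$, and start from $x^{(0)}$. At each point, form $u=\sum_S\pi_S\bar g_S$. Stop if $\|u\|\le3\varepsilon$, and otherwise move by $-(\varepsilon/\ell)u/\|u\|$. Abort if a candidate is deleted.

Suppose that $N=\lceil\ell\Delta/\varepsilon^2\rceil$ moves are made. Let
$$\Sigma_S=\sum_{t<N}\langle\bar g_S^{(t)},x^{(t)}-x^{(t+1)}\rangle .$$
Then $\sum_S\pi_S\Sigma_S>3N\varepsilon^2/\ell$. Smoothness and the accuracy of honest reports give
$$\Sigma_{\mathcal G}\le\Delta+\tfrac32N\varepsilon^2/\ell\le\tfrac52N\varepsilon^2/\ell .$$
The server can therefore delete a set with the largest $\Sigma_S$. So the routine either stops or deletes a false candidate.

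Whenever only one candidate remains, it is $\mathcal G$. The routine then stops at a point with $\|\nabla f\|\le4\varepsilon$, which the server returns.

**Phase 2: two candidates $S_1,S_2$.** Let $\vartheta=C_2\varepsilon$, with $C_2$ chosen below. For $k=1,2$, run the routine with weight $\frac12+\vartheta$ on $S_k$. We may assume that no deletion occurs. Let $x_k$ be the stopping point.

By (2), the last reports at $x_k$ satisfy $\|\bar g_{S_1}-\bar g_{S_2}\|\le2\sqrt\kappa(\zeta+\varepsilon)$. Together with $\|u\|\le3\varepsilon$, this gives
$$\|\bar g_{S_k}\|\le(1-2\vartheta)\rho+(3+\sqrt\kappa)\varepsilon,\qquad \|\bar g_{S_1}+\bar g_{S_2}\|=O(\varepsilon). \tag{9}$$

Let $x$ be either point, with last reports $g$. For any family $y$ with $\|y_i-g_i\|\le2\varepsilon$ for all $i$, define the score
$$J_S(x;y)=\|\bar y_S\|^2-\kappa V_S(y)-c_S,\qquad c_S=\Big(\rho^2-\kappa\big(\sqrt{V_S(g)}+\varepsilon\big)^2\Big)_+ .$$
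It has three properties.

1. At both points, (2) and (9) give
$$J_{S_1}+J_{S_2}\le\tfrac12\|\bar y_{S_1}+\bar y_{S_2}\|^2=O(\varepsilon^2).$$
2. We have $\kappa V_S(y)+c_S\ge\rho^2-6\kappa\varepsilon(\zeta+2\varepsilon)$. By (9), $J_{S_k}(x_k;y)\le-4\vartheta\rho^2+C_3\varepsilon+O(\varepsilon^2)$, where $C_3$ does not depend on $C_2$. Choose $C_2$ so that $J_{S_k}(x_k;y)\le-\varepsilon$.
3. If $y_i=\nabla f_i(x)$ for all honest $i$, then $\kappa V_{\mathcal G}(y)\le\rho^2-c_{\mathcal G}$. Hence $J_{\mathcal G}(x;y)\ge\|\nabla f(x)\|^2-\rho^2$.

**The final mixture.** At both points, each worker averages $\lceil\varepsilon^{-3}\rceil$ fresh stochastic gradients. It projects the average onto the ball of radius $2\varepsilon$ around $g_i$. It then transmits the difference from $g_i$ with mean squared error $O(\varepsilon^4)$. The server projects what it receives onto the same ball and obtains $\hat y_i$.

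Condition on the past. For honest $i$, this ball contains the ball of radius $\varepsilon$ around $\nabla f_i(x)$. So projection does not increase the sampling error. It acts only when that error exceeds $\varepsilon$, and it moves the average by at most that error. Consequently,
$$\mathbb E\|\hat y_i-\nabla f_i(x)\|^2=O(\varepsilon^3),\qquad \|\mathbb E\hat y_i-\nabla f_i(x)\|=O(\varepsilon^2). \tag{10}$$

Let $p$ be the smallest number in $[0,1]$ with
$$pJ_{S_1}(x_1;\hat y)+(1-p)J_{S_1}(x_2;\hat y)\le0 .$$
It exists by property 2. The corresponding mixed score of $S_2$ is at most $O(\varepsilon^2)$. This follows from property 1 if $p>0$, and from property 2 if $p=0$. The server returns $x_1$ with probability $p$, and $x_2$ otherwise.

Suppose that $\mathcal G=S_k$. Let $A(t)$ be the mixed score of $\mathcal G$ at the true gradients, with weight $t$ on $x_{3-k}$. Let $A(t)-E(t)$ be the same score at $\hat y$. Property 2 gives $A(0)\le-\varepsilon$.

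The score is quadratic in the honest vectors, and its derivatives at the true gradients are bounded. Hence (10) gives the moment conditions of Lemma G.2. That lemma allows the chosen weight to depend on the Byzantine messages in any way. Combining it with property 3,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\rho^2+O(\varepsilon^2).$$
Phase 1 and at most three descent runs fit within Lemma G.1. The final batches add $O(\varepsilon^{-3})$ rounds. ∎

### G.3 Proof of Theorem 4.1(b)

Take the rescaled function $h$ of Appendix E, constructed with $\rho=\zeta=0$ and gap $\Delta/2$. Add one coordinate $t$, starting at 0. Split the workers into groups of sizes $n-2B$, $B$ and $B$. Give them the sample functions
$$h(x,\xi)+\tfrac\ell2t^2+at,\qquad a=0,\quad a=\rho G/B,\quad a=-\rho G/B,$$
respectively. One of the last two groups is Byzantine but follows the protocol. This is the standard indistinguishability argument (Karimireddy et al., 2022).

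Both choices satisfy Assumptions 2.1–2.3, and they produce the same output distribution. Their objectives have $\partial_tf=\ell t\pm\rho$. Averaged over the two choices, the error is at least $\rho^2+\mathbb E\|\nabla h(\hat x)\|^2$. In particular, it is never below $\rho^2$.

By Lemmas E.3 and E.4, the last expectation exceeds $\varepsilon^2$ for some $\theta$ unless $2nT>KM$. Since $KM=\Omega(\ell\Delta\sigma/\varepsilon^3)$, the claim follows. ∎
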